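\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,fullpage}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A maximum principle for heavy tails in stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic optimizer can have a heavy-tailed stationary distribution even when its inputs are bounded. The main theorem of Hodgkinson and Mahoney (2020) places the stationary tail between two power laws for Lipschitz updates on a Banach space that contract on average and occasionally expand. We give a short proof from first principles. The main difficulty, the lower tail bound, is settled by a maximum principle applied to a single step of the chain, without renewal theory, Harris recurrence or large deviations. The argument also upgrades the original lower bound from a limit superior to a limit. As printed, the theorem needs corrections, chiefly that the stationary distribution must have unbounded support. We show that this condition is necessary and sufficient for the lower tail bounds, and we justify each correction by a counterexample.
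\end{abstract}

\section{Introduction}

With its hyperparameters held fixed, an algorithm such as stochastic gradient descent (SGD) applies independent copies of one random map to its weights. If the map contracts on average, the weights settle into a stationary distribution. If it sometimes expands, runs of expanding steps can carry them far away, and that distribution may have a polynomial tail. Hodgkinson and Mahoney \cite[Theorem~1]{HM} formulated this mechanism for Lipschitz maps on a separable Banach space. Their theorem asserts geometric ergodicity, two-sided power law bounds, bounds on the tail exponent, and bounds on the moments of the iterates.\footnote{Throughout, we refer to the arXiv version of June 2020.}

Most of the work lies in bounding the tail from below. The proof in \cite{HM} appeals to Harris recurrence and the $f$-norm ergodic theorem, and then argues twice. Divergence of moments is used to obtain the exponent along a sequence of thresholds. A recursion for truncated moments, supported by four auxiliary lemmas, is used to obtain a bound at every threshold, with an unspecified exponent.

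\paragraph{Main Contributions.}
We replace both arguments by one lemma (Lemma~\ref{lem:max}). It measures the largest amount $D$ by which the tail falls short of a given power law. One use of stationarity gives $D\le D/m$ with $m>1$, so $D=0$. This yields the exponent of \cite{HM} at every threshold. The rest of the proof consists of the triangle inequality, a geometric series and Markov's inequality, and it quotes nothing beyond textbook probability.

The literal statement in \cite{HM} is false, so what we prove is the corrected statement, Theorem~\ref{thm:main}. Table~\ref{tab:changes} lists the corrections. The state space and integrability assumptions keep their full generality. The one added condition is necessary for the lower tail bounds, so we obtain the tail bounds of \cite{HM} in every case in which they are true. The model is set up in \S\ref{sec:model}, the added condition is examined for linear updates in \S\ref{sec:linear}, the theorem is stated in \S\ref{sec:general}, and the counterexamples are in \S\ref{sec:examples}.

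\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|}
\hline
\textbf{Claim in \cite{HM}} & \textbf{Form proved here} & \textbf{Example}\\
\hline
Upper tail bounds & As stated & ---\\
Lower tail bounds & Hold if and only if $W_\infty$ is unbounded & \ref{ex:tent}\\
Geometric ergodicity (no metric named) & In the Prohorov metric; total variation can fail & \ref{ex:tv}\\
Moment bounds, $p\ge1$ & Upper as stated; lower with a missing term restored & \ref{ex:M}\\
Moment bounds, $p<1$ & With $\|\cdot\|_p^p$ in place of $\|\cdot\|_p$ & \ref{ex:p}\\
Exponents $\alpha,\beta$ are roots & Thresholds, equal to the roots whenever these exist & \ref{ex:root}\\
\hline
\end{tabular}
\caption{\label{tab:changes}The claims of \cite[Theorem~1]{HM}, and the examples that force each correction.}
\end{table}

\paragraph{Related Work.}
Power laws for random recurrences go back to Kesten \cite{Kesten} and Goldie \cite{Goldie}, whose proofs use renewal theory. Applications to least-squares SGD appear in \cite{GSZ,DM}. Alsmeyer \cite{Alsmeyer} bounds the tail index of iterated Lipschitz maps by placing the chain between two scalar recursions and applying Goldie's theorem to each. Our truncation follows his idea of bounding the map below by a pure multiplier outside a large ball.

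The closest short proof we know is that of Buraczewski and Damek \cite[Lemma~2.6]{BD}. For real recursions bounded below by an affine map, they show that a stationary law unbounded above has a power law lower bound, extending a result of Guivarc'h and Le Page \cite{GL}. The role of unboundedness is thus due to these authors. The proof in \cite{BD} assumes the Kesten--Goldie conditions, and takes as inputs both the Kesten--Goldie theorem and Cram\'er's estimate for the maximum of a random walk. Ours needs none of these. Kittle and Kogler \cite{KK} also avoid renewal theory. Their upper bounds use large deviations, and their lower bound, for self-similar measures, repeats a single expanding map, which in general misses the exponent required here.

Comparison with a subsolution is a classical device; see \cite{CY} for its use with ruin probabilities and Lundberg's bound. Our contribution is to apply it directly to the stationary tail, where the slack in the exponent makes it immediate. The remaining steps are standard and are included for completeness. Backward iteration is due to Letac and others \cite{Letac,DF}, and we use it in the fractional-moment form of \cite{WS}. The moment recursion is the one in \cite{HM}, corrected.

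\paragraph{Notation.}
For a random vector or scalar $X$ and $p>0$, write
\[
\|X\|_p=(\E\|X\|^p)^{1/p},\qquad
[X]_p=\begin{cases}\|X\|_p,&p\ge1,\\ \E\|X\|^p,&p<1.\end{cases}
\]
For every $p>0$ we have $[X+Y]_p\le[X]_p+[Y]_p$, and $[AX]_p=[A]_p[X]_p$ when $A$ is a scalar independent of $X$. We call $X$ \emph{unbounded} if $\Prob(\|X\|>t)>0$ for all $t$. Equality in law is written $\eqd$, and $x_+=\max\{x,0\}$. The Prohorov distance is $d_{\mathrm P}$; if $\Prob(\|X-Y\|>\delta)\le\delta$, the laws of $X$ and $Y$ are within distance $\delta$. Proofs are collected in Appendix~\ref{app:proofs}.

\section{The optimizer as a Markov chain}
\label{sec:model}

Let $S\ne\{0\}$ be a separable Banach space. Let $\Psi:S\times\Omega\to S$ be a jointly measurable random map that is almost surely Lipschitz, with Lipschitz constant $K$. For SGD with loss $\ell$, step size $\gamma$ and random datum $X$, this is $\Psi(w)=w-\gamma\nabla\ell(w,X)$. The iterates are
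\begin{equation}
\label{eq:chain}
W_{n+1}=\Psi_n(W_n),\qquad n=0,1,\dots,
\end{equation}
where the $\Psi_n$ are independent copies of $\Psi$, independent of $W_0$. We write $P^n(w,\cdot)$ for the law of $W_n$ when $W_0=w$. The hypotheses of \cite{HM} are as follows.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $\E K<\infty$, $\E\log K<0$, and $\E\|\Psi(w^*)-w^*\|<\infty$ for some $w^*\in S$.
\item There are random variables $k,M$ with values in $[0,\infty)$ such that, almost surely,
\[
k\|w-w^*\|-M\le\|\Psi(w)-\Psi(w^*)\|\le K\|w-w^*\|\qquad\text{for all }w\in S.
\]
\item $\Prob(k>1)>0$, and $\|\Psi(w^*)\|_p<\infty$ for all $p>0$.
\end{enumerate}
It is also assumed in \cite{HM} that the law of $\Psi$ has no atoms, which we do not need. The generic triple $(\Psi,k,M)$ is always taken independent of any random point at which $\Psi$ is evaluated. The tail is governed by the exponents
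\begin{equation}
\label{eq:exponents}
\alpha=\inf\{s>0:\|k\|_s>1\},\qquad \beta=\sup\{s>0:\|K\|_s<1\}.
\end{equation}

\section{The linear case}
\label{sec:linear}

For ridge regression, an SGD step has the form $\Psi(w)=Aw+B$ on $\mathbb{R}^d$. Then $K=\|A\|$, and (H2) holds with $M=0$ and $k=\sigma_{\min}(A)$, the least singular value. Already here, expansion alone cannot create a heavy tail: if $B=0$, the stationary law is the point mass at the origin. For linear updates, a common fixed point of this kind is the only way for the stationary law to be bounded (compare \cite[\S3.1]{BD}).

\begin{lemma}
\label{lem:linear}
Let $\Psi(w)=Aw+B$ with $\Prob(\sigma_{\min}(A)>1)>0$. If no $w$ satisfies $\Psi(w)=w$ almost surely, then every stationary law of \eqref{eq:chain} has unbounded support.
\end{lemma}

This lemma is a way to check the added condition. It is not used in the proof of the theorem.

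\section{Power laws for Lipschitz optimizers}
\label{sec:general}

We now state the main result, with its three parts in the order of \cite{HM}.

\begin{theorem}
\label{thm:main}
Under (H1), the chain \eqref{eq:chain} has a unique stationary law $\pi$. From any initial law, $W_n$ converges in distribution to $W_\infty\sim\pi$, and $W_\infty\eqd\Psi(W_\infty)$. The chain is geometrically ergodic: for some $C<\infty$ and $\theta\in(0,1)$,
\begin{equation}
\label{eq:rate}
d_{\mathrm P}(P^n(w,\cdot),\pi)\le C(1+\|w\|)\theta^n\qquad\text{for all }w\in S,\ n\ge0.
\end{equation}
If (H2) and (H3) also hold, then $0<\beta\le\alpha<\infty$, and:
\begin{enumerate}[leftmargin=*]
\item For every $\mu>\alpha$ and $\nu\in(0,\beta)$ there are constants $C_\mu,C_\nu\in[0,\infty)$ with
\[
C_\mu(1+t)^{-\mu}\le\Prob(\|W_\infty\|>t)\le C_\nu t^{-\nu}\qquad\text{for all }t>0.
\]
One can take $C_\mu>0$ if and only if $W_\infty$ is unbounded.
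\item Any positive root of $\|k\|_s=1$ equals $\alpha$, and any positive root of $\|K\|_s=1$ equals $\beta$. Both roots exist if $K$ has a finite moment of order greater than $\alpha$. For every $\epsilon>0$,
\[
\lim_{t\to\infty}t^{\beta-\epsilon}\,\Prob(\|W_\infty\|>t)=0,
\]
and, if $W_\infty$ is unbounded,
\[
\lim_{t\to\infty}t^{\alpha+\epsilon}\,\Prob(\|W_\infty\|>t)=\infty.
\]
\item For $p\in(0,\beta)$ and $n\ge1$,
\[
[k]_p^n\big([W_0]_p+\kappa_p^-\big)-\kappa_p^-\le[W_n]_p\le[K]_p^n\big([W_0]_p-\kappa_p^+\big)+\kappa_p^+,
\]
and $[W_\infty]_p\le\kappa_p^+<\infty$, where
\[
\kappa_p^-=\frac{[k]_p[w^*]_p+[\Psi(w^*)]_p+[M]_p}{1-[k]_p},\qquad
\kappa_p^+=\frac{[K]_p[w^*]_p+[\Psi(w^*)]_p}{1-[K]_p}.
\]
The lower bound on $[W_n]_p$ is read as vacuous if $[M]_p=\infty$.
\end{enumerate}
\end{theorem}

The tail bounds require no moment of $M$, and $k$ may vanish with positive probability. Beyond the linear case, $W_\infty$ is unbounded whenever $\Psi(w)$ is unbounded for every $w$, since $\Prob(\|W_\infty\|>t)=\int\Prob(\|\Psi(w)\|>t)\,\pi(\mathrm{d}w)$. This covers any optimizer that adds independent Gaussian noise at each step.

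Both lower tail bounds come from the next lemma, which concerns only real random variables.

\begin{lemma}[\textsc{Maximum principle}]
\label{lem:max}
Let $X,k,Q$ take values in $[0,\infty)$, with $X$ independent of $(k,Q)$, and suppose that $\Prob(X>t)\ge\Prob(kX-Q>t)$ for all $t>0$. If $s>0$ and $\E k^s\in(1,\infty]$, then there is $R<\infty$, depending only on $s$ and the law of $(k,Q)$, such that
\[
\Prob(X>t)\ge\Prob(X>R)\,t^{-s}\qquad\text{for all }t\ge1.
\]
\end{lemma}

\section{Counterexamples}
\label{sec:examples}

Each map below has a non-atomic law and satisfies (H1)--(H3) with $w^*=0$. Let $A$ and $U$ be independent and uniform on $[0,\frac32]$ and $[\frac12,1]$, respectively. Unless stated otherwise, $S=\mathbb{R}$, $M=0$ and $k=K=A$. Since $\E A=\frac34$, we then have $\E\log K<0$ and $\beta>1$. In Examples~\ref{ex:tv}--\ref{ex:root}, $W_\infty$ is unbounded, so adding that condition does not remove the need for the other corrections.

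\begin{example}[A bounded stationary law]
\label{ex:tent}
The random tent map $\Psi(w)=U-A|w|$ sends $[-1,1]$ into itself. Hence $|W_\infty|\le1$, and both lower tail bounds of \cite{HM} fail. This happens even though $\Psi(w)$ has a density for every $w$.
\end{example}

\begin{example}[No convergence in total variation]
\label{ex:tv}
On $S=\ell^2$, let $\Psi(w)=(1,Aw_1,Aw_2,\dots)$. Then $\pi$ is the law of $(1,A_1,A_1A_2,\dots)$, for independent copies $A_i$ of $A$. If $W_0=w$, coordinates $n+1$ and $n+2$ of $W_n$ form a multiple of $(w_1,w_2)$. Under $\pi$ they form the vector $A_1\cdots A_n(1,A_{n+1})$, which almost surely avoids any given line through the origin. So $P^n(w,\cdot)$ and $\pi$ are mutually singular for every $n$ and $w$.
\end{example}

\begin{example}[The missing term]
\label{ex:M}
Let $\Psi(w)=A(|w|-1)_++\xi$ and $M=A$, where $\xi$ is an independent exponential variable of mean $\frac14$. Take $W_0=1$ and $p=1$. Omitting $[M]_1$, as in \cite{HM}, gives $\kappa_1^-=1$ and the claim $\|W_1\|_1\ge\frac12$. In fact $\|W_1\|_1=\frac14$.
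\end{example}

\begin{example}[Moments of order below one]
\label{ex:p}
Let $\Psi(w)=A(w+U)$, $p<1$ and $n=1$. With $\|\cdot\|_p$ in place of $[\cdot]_p$, as in \cite{HM}, the upper bound for $W_0=1$ and the lower bound for $W_0=-1$ reduce to
\[
\|1+U\|_p\le1+\|U\|_p\qquad\text{and}\qquad 1\le\|1-U\|_p+\|U\|_p.
\]
Both are false, because Minkowski's inequality is strictly reversed for $p<1$ and non-negative variables that are not proportional.
\end{example}

\begin{example}[No roots]
\label{ex:root}
Let $\Psi(w)=A'w+1$, where $A'\ge0$ has a density, has mean below one, and has no finite moment of order above one. Then $k=K=A'$, and $\|A'\|_s$ never equals one. Definition \eqref{eq:exponents} gives $\alpha=\beta=1$, and Theorem~\ref{thm:main} still applies.
\end{example}

\section{Discussion}

\paragraph{Where unboundedness enters.}
The argument in \cite{HM} passes from divergence of the moments of $W_n$ to an infinite moment of $W_\infty$. In Example~\ref{ex:tent}, high moments do diverge when the chain starts far from the origin, but the stationary chain never visits such points. The factor $\Prob(X>R)$ in Lemma~\ref{lem:max} accounts for this: some stationary mass must reach the region where expansion outweighs the additive error.

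\paragraph{Total variation.}
This stronger form of convergence is recovered under a local smoothing condition. Suppose that $P(w,\cdot)\ge\lambda$ for a nonzero measure $\lambda$ and all $w$ in an open set $G$ with $\pi(G)>0$. Harris' theorem \cite{HairerMattingly} states that a kernel $\tilde P$ converges geometrically in total variation if $\tilde PV\le aV+b$ for some function $V\ge0$ and constants $a\in(0,1)$, $b\ge0$, and the measures $\tilde P(w,\cdot)$ dominate a common nonzero measure on $\{V\le v\}$ for some $v>2b/(1-a)$.

Take $V(w)=\|w\|^p$, with $p\le1$ and $\E K^p\le\rho<1$ as in Appendix~\ref{app:proofs}. By (H1), $P^nV\le\rho^nV+(1-\rho^n)\kappa$ for some $\kappa<\infty$ and all $n$. By \eqref{eq:rate}, $P^n(w,G)\ge\pi(G)/2$ throughout $\{V\le2\kappa+1\}$ once $n$ is large. Harris' theorem therefore applies to $P^{n+1}$. The conclusion passes to $P$ because the total variation distance to $\pi$ is non-increasing in time.

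\paragraph{The critical exponent.}
When $\alpha=\beta$ and $W_\infty$ is unbounded, Theorem~\ref{thm:main} gives $\Prob(\|W_\infty\|>t)=t^{-\alpha+o(1)}$. Like \cite[Theorem~1]{HM}, it makes no claim at $\epsilon=0$. Under further assumptions, the renewal methods of \cite{Goldie,Alsmeyer,BD} do reach that endpoint.

\section{Conclusion}

Under the hypotheses of Hodgkinson and Mahoney, the stationary distribution either has bounded support or has a tail between two power laws, with exponents arbitrarily close to $\alpha$ and $\beta$. The lower bound follows from one step of the stationarity equation and is independent of how the chain converges.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $W,W'$ be independent samples from a stationary law. The diameter $\Delta$ of its support is the essential supremum of $\|W-W'\|$. Both $\Psi(W)$ and $\Psi(W')$ lie in the support almost surely, so $\sigma_{\min}(A)\|W-W'\|\le\Delta$. The two factors are independent and the first exceeds one with positive probability, so $\Delta\in\{0,\infty\}$. If $\Delta=0$, the support is a single point, which $\Psi$ fixes almost surely.
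\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
As $r\to\infty$, the variable $L=\min\{r,(k-Q/r)_+\}$ increases to $k$. By monotone convergence we may fix $r\ge1$ with $m:=\E L^s>1$. Put $R=r^2$, $T(t)=\Prob(X>t)$ and $c=T(R)$.

If $t\ge R$ and $LX>t$, then $L>0$ and $X>r$, so $kX-Q\ge(k-Q/r)X\ge LX>t$. By independence,
\begin{equation}
\label{eq:super}
T(t)\ge\Prob(LX>t)=\E\,T(t/L)\qquad\text{for }t\ge R,
\end{equation}
where $t/0=\infty$ and $T(\infty)=0$. Let $D\in[0,c]$ be the least non-negative number such that
\begin{equation}
\label{eq:deficit}
T(t)\ge ct^{-s}-D\qquad\text{for all }t\in[1,\infty].
\end{equation}
For $t\ge R$ we have $t/L\ge1$, so we may insert \eqref{eq:deficit} into \eqref{eq:super}:
\[
mT(t)\ge T(t)\ge\E\big[cL^st^{-s}-D\big]=mct^{-s}-D.
\]
Thus $T(t)\ge ct^{-s}-D/m$ for $t\ge R$. The same holds for $1\le t\le R$, where $T(t)\ge c$. Minimality gives $D\le D/m$, and so $D=0$.
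\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Ergodicity.} As $s\downarrow0$, $(K^s-1)/s$ decreases to $\log K$, and it is integrable at $s=1$. By monotone convergence there are $p\in(0,1]$ and $\rho\in(0,1)$ with $\E K^p\le\rho$. The backward iterates $Z_n=\Psi_0\circ\dots\circ\Psi_{n-1}(w^*)$, with $Z_0=w^*$, satisfy
\[
\E\Big(\sum_{n\ge0}\|Z_{n+1}-Z_n\|\Big)^p\le\sum_{n\ge0}\rho^n\,\E\|\Psi(w^*)-w^*\|^p<\infty.
\]
So $Z_n$ converges almost surely to a limit $W_\infty$ with $\E\|W_\infty\|^p<\infty$. Call its law $\pi$. Letting $n\to\infty$ in $Z_{n+1}\eqd\Psi(Z_n)$ gives $W_\infty\eqd\Psi(W_\infty)$.

Now run two chains with the same maps, one from $W_0=w$ and one from an independent $W_0'\sim\pi$. With $\theta=\rho^{1/(1+p)}$ and $C=1+\E\|W_\infty\|^p$, Markov's inequality gives
\[
\Prob(\|W_n-W_n'\|>\theta^n)\le\theta^{-pn}\rho^n\,\E\|w-W_0'\|^p\le C(1+\|w\|)\theta^n.
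\]
Since $W_n'\sim\pi$, this proves \eqref{eq:rate}. Conditioning on $W_0$ gives convergence in distribution from any initial law, and hence uniqueness of $\pi$.

\medskip
\emph{The exponents.} Letting $\|w\|\to\infty$ in (H2) shows that $k\le K$. The maps $s\mapsto\|k\|_s$ and $s\mapsto\|K\|_s$ are non-decreasing, so $\|k\|_s\le\|K\|_s<1$ for $s<\beta$, while $\|k\|_s>1$ for $s>\alpha$. In particular $\beta\le\alpha$. The previous step gives $\beta>0$, and $\Prob(k>1)>0$ gives $\alpha<\infty$. Neither $k$ nor $K$ is constant, as also $\Prob(K<1)>0$. Each map is therefore strictly increasing and continuous on the interval where it is finite, which proves the claims about roots.

\medskip
\emph{Moments.} By (H2) and the triangle inequality, almost surely, for all $w$,
\begin{equation}
\label{eq:sandwich}
k\|w\|-Q\le\|\Psi(w)\|\le K\|w\|+K\|w^*\|+\|\Psi(w^*)\|,
\end{equation}
where $Q=k\|w^*\|+\|\Psi(w^*)\|+M$. Let $p\in(0,\beta)$ be arbitrary. Put $w=W_n$ in \eqref{eq:sandwich}, move $Q$ across the first inequality, and apply $[\cdot]_p$. Since $W_{n+1}\eqd\Psi(W_n)$,
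\[
[k]_p\big([W_n]_p+\kappa_p^-\big)\le[W_{n+1}]_p+\kappa_p^-,\qquad
[W_{n+1}]_p-\kappa_p^+\le[K]_p\big([W_n]_p-\kappa_p^+\big).
\]
Iterating gives the bounds on $[W_n]_p$. When $W_0=w^*$ we have $W_n\eqd Z_n$, so Fatou's lemma gives $[W_\infty]_p\le\kappa_p^+$, which is finite by (H3). This proves statement~3.

\medskip
\emph{Tails.} For $\nu\in(0,\beta)$, Markov's inequality gives the upper bound in statement~1 with $C_\nu=\E\|W_\infty\|^\nu<\infty$. For $\mu>\alpha$, stationarity and \eqref{eq:sandwich} show that Lemma~\ref{lem:max} applies to $X=\|W_\infty\|$ with $s=\mu$. Hence
\[
\Prob(\|W_\infty\|>t)\ge\Prob(\|W_\infty\|>1+t)\ge C_\mu(1+t)^{-\mu},\qquad C_\mu=\Prob(\|W_\infty\|>R).
\]
If $W_\infty$ is unbounded then $C_\mu>0$, and conversely any such bound with a positive constant makes $W_\infty$ unbounded. This proves statement~1. The limits in statement~2 follow on choosing $\mu<\alpha+\epsilon$ and $\nu>\beta-\epsilon$.
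\end{proof}

\end{document}
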